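# Forward entropy projections onto hyperplanes: intractable limits and undecidable convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauschke and Noll proved that the method of forward projections converges to a common point of the constraints, provided that some common point is interior to the domain of the generating function. Their theorem does not identify the limit, and it leaves out problems whose solutions all lie on the boundary.

We show that neither gap can be closed in general, even for the entropy, hyperplane constraints and cyclic control. For one fixed system of hyperplanes satisfying their hypothesis, approximating the limit from a rational starting point is EXPTIME-hard. Unconditionally, this takes time exponential in the length of the starting point, and exponential time suffices. For a second fixed system, whose only solution lies on the boundary, the set of rational starting points from which the method converges is $\Pi^0_2$-complete. Both results concern the exact iteration.

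*2020 Mathematics Subject Classification.* Primary 90C25; Secondary 65K05, 68Q17, 03D35.

*Key words.* Bregman distance, convex feasibility problem, entropy, forward projection, lower bound, undecidability.

## 1 Introduction

The simplest convex feasibility problem is a system of linear equations:

> Given hyperplanes $H_1,\dots,H_N$ in $\mathbb R^J$, find a point of $C:=H_1\cap\dots\cap H_N$.

For this problem the classical projection methods are well understood. Cyclic orthogonal projections converge to the point of $C$ nearest to the starting point [13]. Cyclic Bregman projections for the entropy, which minimize the Kullback–Leibler distance $D$ over its *first* argument, converge to the Bregman projection of the starting point onto $C$ [7, 10]; see [15] for rates under other controls. These *backward* projections still converge when $C$ meets the nonnegative orthant only in its boundary [2].

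Bauschke and Noll [5] introduced the method of *forward* projections, which minimizes over the *second* argument. For the entropy, their Theorem 4.1 says that the iterates converge to some point of $C$ whenever $C$ contains a strictly positive vector. In their Remark 4.2(ii) they ask for a result that allows boundary solutions. Later work combines forward and backward steps and treats proximity operators and nonconvex sets [3, 4, 16].

Two improvements are thus suggested by the classical theory: a description of the limit, and a criterion for convergence in the boundary case. *Our purpose is to prove that there is no efficiently computable description of the limit and no computable criterion for convergence.* We work with the entropy and with cyclic control.

- There is a fixed system of hyperplanes, with a strictly positive solution, for which computing the limit to within $1/3$ takes time $2^{\Theta(L)}$. Here $L$ is the bit length of the starting point. The associated decision problem is EXPTIME-complete (Theorem 5.1).
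- There is a fixed system of hyperplanes, with unique solution $(0,\dots,0,\frac12,\frac12)$, for which convergence from a given rational starting point is $\Pi_2^0$-complete, and in particular undecidable (Theorem 5.2).

The closest earlier results known to us concern other algorithms. Prediction problems are PSPACE-hard for the simplex method [11] and for online gradient descent [9], and EXPTIME-complete for value iteration [1]. Those constructions draw on a pivot, a kink or a maximum in the update rule. Here every step is a smooth rational map of the open orthant. Moreover, in Theorem 5.1 the iteration is forced to converge, so the computation must survive the decay of all its signals.

Section 2 collects facts and proves the exponential upper bound. Section 3 shows how forward projections evaluate rational functions exactly. Section 4 runs a Turing machine on a bounded orbit of a rational map, and Section 5 proves the two theorems.

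## 2 Assumptions and some facts

### The standing assumptions

Throughout, $U:=\left]0,+\infty\right[^J$ and

$$D(x,y):=\sum_j \big(x_j\ln(x_j/y_j)-x_j+y_j\big)\qquad(x\ge0,\ y\in U).$$

For a hyperplane $H$ meeting $U$ and for $x\in U$, the forward projection $\overrightarrow P_H(x)$ is the minimizer of $D(x,\cdot)$ on $H\cap U$.

A *system* is a finite list $H_1,\dots,H_N$ of hyperplanes with integer coefficients, each meeting $U$. Repetitions are allowed. From $y^0\in U$, the cyclic method generates

$$y^{n+1}:=\overrightarrow P_{H_{1+(n\bmod N)}}(y^n).$$

One pass through the list is a *sweep*. The *length* of a rational vector is the total number of binary digits in its numerators and denominators. Running times refer to deterministic multitape Turing machines.

**Fact 2.1.** [5, Lemmas 3.5 and 3.6, Example 3.11] Suppose $H=\{y:\langle a,y\rangle=\alpha\}$ meets $U$, and $x\in U$. Then $\overrightarrow P_H(x)$ is the unique $y\in H\cap U$ such that, for some $r\in\mathbb R$, we have $x_j=y_j(1+ra_j)$ for all $j$.

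**Fact 2.2.** [5, Theorem 4.1] If $C\cap U\neq\emptyset$, then $(y^n)$ converges to a point $\bar y\in C\cap U$.

For $c\in U$, the next identity is a case of [5, Lemma 2.9]. We also need it on the boundary.

**Lemma 2.3.** Let $y=\overrightarrow P_H(x)$, and let $c\in H$ with $c\ge0$. With $\varphi(t):=t-1-\ln t$,

$$D(c,x)-D(c,y)=\sum_j c_j\,\varphi(x_j/y_j)\ge0 .$$

*Proof.* By Fact 2.1, $\sum_j(x_j-y_j)=r\alpha=\sum_jc_j(x_j/y_j-1)$. Add $\sum_jc_j\ln(y_j/x_j)$. ∎

We shall also use the inequality

$$D(c,y)\ge\sum_j\big(\sqrt{c_j}-\sqrt{y_j}\big)^2, \tag{1}$$

which follows from $\ln t\ge 2(1-t^{-1/2})$.

### Projections that rescale blocks

For a set $A$ of coordinates, call $y(A):=\sum_{j\in A}y_j$ its *mass* and $y(A)/|A|$ its *mean*.

**Lemma 2.4.** Let $A,B$ be disjoint and nonempty, and let $\alpha>0$.

(i) Forward projection onto $\{y(A)=\alpha\}$ multiplies the coordinates in $A$ by a common factor.

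(ii) Forward projection onto $\{y(A)=\alpha\,y(B)\}$ multiplies the coordinates in $A$ by one factor and those in $B$ by another, and it preserves the mass of $A\cup B$.

In both cases the other coordinates are unchanged.

*Proof.* Apply Fact 2.1. In (ii) the hyperplane passes through the origin, so $\sum_j(x_j-y_j)=0$. ∎

To *pool* $A$ with $B$ is to project onto $\{y(A)/|A|=y(B)/|B|\}$. This rescales both blocks to the mean of their union.

**Remark 2.5.** If $|A|=|B|$, pooling replaces the two masses by their arithmetic mean. The backward projection onto the same hyperplane replaces them by their geometric mean.

### An upper bound

**Proposition 2.6.** Fix a system with $C\cap U\ne\emptyset$. Given a rational $y^0\in U$ of length $L$ and an integer $k\ge1$, the limit $\bar y$ can be computed to within $2^{-k}$ in time $2^{O(L+k)}$.

*Proof.* Constants may depend on the system. Fix $c\in C\cap U$ and put $\Lambda:=2^L$. Lemma 2.3 gives $D(c,y^n)\le D(c,y^0)=O(\Lambda)$. Hence $y^n_j=O(\Lambda)$ and $|\ln y^n_j|=O(\Lambda)$ for all $n,j$.

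Let $0<\varepsilon<1$. We have $\varphi(t)\ge\varepsilon^2/4$ when $|t-1|\ge\varepsilon$. By Lemma 2.3, one of the first $O(\Lambda/\varepsilon^2)$ sweeps therefore has all its ratios $y^n_j/y^{n+1}_j$ within $\varepsilon$ of $1$. The first point $y$ of that sweep lies within $O(\varepsilon\Lambda)$ of every $H_i$. Hoffman's theorem [14] bounds the distance to a nonempty polyhedron by a constant times the largest constraint violation. So $y$ lies within $O(\varepsilon\Lambda)$ of some $c'\in C$ with $c'\ge0$.

The $j$th term of $D(c',y)$ is at most $|c'_j-y_j|\max\{1,\ln(c'_j/y_j)\}$. Thus $D(c',y)=O(\varepsilon\Lambda^2)$. By Lemma 2.3 and (1), all later iterates, and hence $\bar y$, lie within $O(\varepsilon^{1/2}\Lambda^{3/2})$ of $c'$. This gives an explicit $n=2^{O(L+k)}$ with $\|y^n-\bar y\|\le2^{-k-1}$.

It remains to approximate $y^n$. In Fact 2.1, $r$ solves $\sum_ja_jx_j/(1+ra_j)=\alpha$. The left side has negative derivative in $r$, so $r$ depends smoothly on $x$. Put $X_j=\ln x_j$ and $Y_j=\ln y_j$. Differentiation along a curve gives

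$$\dot X_j=\dot Y_j+\dot r\,a_jy_j/x_j,\qquad \sum_ja_jy_j\dot Y_j=0 .$$

Hence $\sum_jx_j\dot Y_j^2=\sum_jx_j\dot X_j\dot Y_j$, and so $\sum_jx_j\dot Y_j^2\le\sum_jx_j\dot X_j^2$. The map $X\mapsto Y$ is therefore $e^{O(\Lambda)}$-Lipschitz on a cube containing the unit neighbourhood of the logarithms of all iterates. It suffices to carry $O(n\Lambda+k)$ bits through the $n$ steps. Each step is a bisection for $r$, where $|r|\le e^{O(\Lambda)}$ and $1+ra_j\ge e^{-O(\Lambda)}$. It takes time polynomial in the number of bits. ∎

## 3 Arithmetic with forward projections

### Registers

**Definition 3.1.** A *register* is an ordered pair of coordinates. It *holds* $s\in\left]-1,1\right[$ if their values are $(1+s,1-s)$. A *program* is a finite list of instructions acting on coordinates. A coordinate is *fresh* if it is not part of the input and has not yet been used. Fresh coordinates have value $1$.

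The input registers of a program are disjoint, and so are its output registers. A program may destroy its input.

**Lemma 3.2 (Polynomials).** Let $P_1,\dots,P_l$ be integer polynomials in $s_1,\dots,s_k$ without constant terms. There are a positive integer $n$ and a program consisting of poolings that turns registers holding $s_1,\dots,s_k$ into registers holding $P_1(s)/n,\dots,P_l(s)/n$.

*Proof.* Four operations are available.

*Copying.* Pool each coordinate of a register holding $s$ with $i-1$ fresh coordinates, where $i\ge2$. This produces $i$ registers holding $s/i$.

*Negation.* Read the pair in reverse order.

*Addition.* Pool two registers holding $s$ and $v$ coordinate by coordinate. The result holds $(s+v)/2$.

*Multiplication.* Take two registers holding $s$ and one holding $v$. Pool the first register, as a block, with the coordinate $1+v$, and the second with the coordinate $1-v$. They become

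$$(1+v/3)(1+s,\,1-s)\quad\text{and}\quad(1-v/3)(1+s,\,1-s).$$

Now pool the first coordinate of each pair with the second coordinate of the other. The resulting values are $1\pm sv/3$.

Thus registers holding polynomials divided by positive integers can be duplicated, negated and multiplied. They can also be added, after copying has brought the divisors to a common value. Build each $P_i$ from its monomials, and equalize the divisors at the end. ∎

### An amplifier

These operations weaken their signals. To restore them we allow two more instructions, which Section 5 realizes by forward projections.

- To *charge* a block of mean $1$ is to multiply it by some factor $m>0$. The factor may vary from one execution to the next.
- To *discharge* a block is to rescale it to mean $1$.

Since $m$ varies, we cannot prescribe the gain of an amplifier. We therefore store numbers as ratios, and give numerator and denominator exactly the same gain.

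**Definition 3.3.** A *cell* is a pair of registers holding $(p,q)$ with $q>0$. It *represents* $p/q$, and its *strength* is $\max\{|p|,q\}$.

**Lemma 3.4 (Key lemma).** There are $\kappa>0$, an integer $m_0\ge2$, and a program that turns a cell $(p,q)$ into a cell $(\lambda p,\lambda q)$ for some $\lambda>0$. The program consists of poolings, one charge and one discharge. If the charge has factor $m\ge m_0$, then a cell of strength $\rho$ becomes one of strength at least $\min\{(1+\kappa/2)\rho,\,1/4\}$.

*Proof.* Charge the block $A$ formed by the four coordinates of the cell. Pool each of them with two fresh coordinates. With $g:=m/(m+2)$, the resulting block $A'$ of twelve coordinates contains three copies each of

$$\tfrac{m+2}3(1\pm gp)\quad\text{and}\quad\tfrac{m+2}3(1\pm gq).$$

Discharge $A'$. Now three registers hold $s:=gp$ and three hold $v:=gq$.

Put $P:=s(1-v^2)$ and $P':=v(1-s^2)$. Apply Lemma 3.2 to one register of each kind. For an absolute constant $\kappa>0$, we obtain registers holding

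$$3\kappa P(1-s),\quad-3\kappa P(1+s),\quad3\kappa P'(1-v),\quad-3\kappa P'(1+v).$$

Pool the second register holding $s$ with the coordinate $1+3\kappa P(1-s)$. Its first coordinate becomes

$$(1+s)\big(1+\kappa P(1-s)\big)=1+s+\kappa P(1-s^2).$$

Pool the third register holding $s$ with the coordinate $1-3\kappa P(1+s)$. Its second coordinate becomes $1-s-\kappa P(1-s^2)$. These two coordinates form a register holding $\lambda p$, where

$$\lambda:=g\,\big[1+\kappa(1-s^2)(1-v^2)\big]>0 .$$

The symmetric steps for $v$ produce $\lambda q$.

Choose $m_0\ge2$ with $\frac{m_0}{m_0+2}\big(1+\frac9{16}\kappa\big)\ge1+\frac\kappa2$, and let $m\ge m_0$. If $\rho\le1/2$, then $\lambda\ge1+\kappa/2$. If $\rho>1/2$, then $\lambda\rho\ge g\rho\ge1/4$. ∎

**Corollary 3.5 (Exact evaluation).** Let $G_1,\dots,G_l,Q$ be integer polynomials in $d$ variables. There is a program with the following properties whenever $\|\xi\|_\infty\le8$ and $Q(\xi)\ge1$.

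(i) Whatever the charge factors, it turns cells representing $\xi_1,\dots,\xi_d$ into cells representing $G_1(\xi)/Q(\xi),\dots,G_l(\xi)/Q(\xi)$.

(ii) If the input strengths are at least $1/16$ and all charge factors are at least $m_0$, then the output strengths are at least $1/4$.

*Proof.* Let the inputs be $(p_i,q_i)$, and let $k\ge1$ bound all degrees. Multiplying $G_i(\xi)$ and $Q(\xi)$ by $(q_1\cdots q_d)^k$ gives integer polynomials in $p,q$ without constant terms. Lemma 3.2, with one copy of the denominator for each $i$, produces the required cells.

Under the hypotheses of (ii) we have $q_i\ge1/128$. The new cells then have strength at least $128^{-dk}/n$, with $n$ as in Lemma 3.2. Apply Lemma 3.4 to each cell a fixed, sufficiently large number of times. ∎

## 4 Machines and bounded rational orbits

By a *machine* we mean a deterministic finite control with two stacks of symbols $\pm1$. At each step it reads both top symbols and changes state. On each stack it then pushes a symbol, pops one, or does nothing. It runs forever and never empties a stack. An input word $w$ is coded in the initial stacks, which have height $O(|w|+1)$. Some states are *marked*.

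Such machines simulate one-tape Turing machines with constant slowdown. The stacks store the two halves of the tape above bottom markers, using blocks of fixed length, and halting is replaced by idling.

We need a simulation whose orbit is bounded and whose output error is square summable. The stack encoding below is in the manner of Siegelmann and Sontag [18], and the alternate updating of two copies of the configuration is Branicky's device [6]. For related simulations by polynomial differential equations, see [8, 12].

**Proposition 4.1.** For every machine there are integer polynomials $G=(G_1,\dots,G_d)$ and $Q$ in $d$ variables with the following property. From an input $w$ one can compute in polynomial time a rational $\xi_0\in[-1,1]^d$, of length $O(|w|+1)$, whose orbit

$$\xi_{t+1}:=G(\xi_t)/Q(\xi_t)$$

satisfies $\|\xi_t\|_\infty\le8$ and $Q(\xi_t)\ge1$ for all $t$. Moreover, the numbers $u_t:=1+\xi_{t,1}$ satisfy:

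(i) If the machine is in a marked state only finitely often, then $\sum_tu_t^2<\infty$. If it never is, then $\sum_tu_t^2\le1$.

(ii) There are times $t_0<t_1<\cdots$ with $t_k=O\big((k+|w|+1)^3\big)$ such that $u_{t_k}\ge1$ whenever the state after $k$ steps is marked.

*Proof.* Norms are maximum norms, and implied constants depend only on the machine.

*Configurations.* Encode a stack $\omega_1\dots\omega_h$, top first, by $\sigma=\sum_i2\omega_i3^{-i}$. Then $1/3\le\omega_1\sigma\le1$. Pushing $\omega$ gives $(\sigma+2\omega)/3$, and popping gives $3\sigma-2\omega_1$. Encode the state by coordinates equal to $\pm1$, the first of which is $+1$ exactly for marked states.

The configuration after $k$ steps is then a vector $X^k\in[-1,1]^\ell$ with $|X^k_i|\ge1/3$, and

$$X^{k+1}=\Phi(X^k,\operatorname{sgn}X^k),\qquad\Phi_i(x,\beta)=\lambda_i(\beta)x_i+\psi_i(\beta).$$

Here $\lambda_i\in\{\frac13,1,3\}$ for a stack, $\lambda_i=0$ for a state coordinate, and $|\psi_i|\le2$. Extend $\lambda_i$ and $\psi_i$ multilinearly from the sign vectors to $[-1,1]^\ell$. Then $\Phi$ is a polynomial, and $\|\Phi(x,\beta)\|\le8$ for $\|x\|\le2$ and $\|\beta\|\le1$.

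*The clock.* Let $h_0$ be the larger initial stack height. Put $\tau_0:=3h_0+C_0$, where the large integer $C_0$ depends only on the machine. Starting from $\theta_0=0$ and $\delta_0=2^{-\tau_0}$, define

$$\varepsilon_t:=\tau_t^{-2},\quad\tau_{t+1}:=\tau_t+\varepsilon_t,\quad\theta_{t+1}:=\theta_t+2\arctan\varepsilon_t,\quad\delta_{t+1}:=(1-\varepsilon_t)\delta_t .$$

Then $\tau_t\to\infty$, and

$$\theta_t/2\le\tau_t-\tau_0\le\theta_t,\qquad e^{-2\tau_t}\le\delta_t\le2^{-\tau_t}.$$

Let $t_k$ be the first time with $\theta_t\ge2\pi k$. *Round* $k$ consists of the times $t_k\le t<t_{k+1}$. Its *first half* is the part where $\theta_t<2\pi k+\pi$. Put $T_k:=\tau_{t_k}$ and $E_k:=T_k^22^{-T_k}$.

In rounds $k-1$ and $k$ we have $\tau_t=T_k+O(1)$. So $\theta$ needs $\Theta(T_k^2)$ steps there to cross an arc of fixed length. Since $\tau_0+\pi k\le T_k\le\tau_0+2\pi k+1$,

$$t_k=O\big((k+\tau_0)^3\big),\qquad E_k=O\big(2^{-2\tau_0/3}\,4^{-k}\big). \tag{2}$$

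*Sign detectors.* A *detector* with inputs $\sigma_t\in[-\frac12,\frac12]$ is a sequence in $[-1,1]$ satisfying

$$\beta_{t+1}=(1-\delta_t)\,\frac{\beta_t+\sigma_t}{1+\beta_t\sigma_t}.$$

**Claim 1.** Let $t$ belong to round $k$. Suppose that $\sigma_{t'}\ge1/20$ for all $t'<t$ with $\theta_{t'}\ge\theta_t-1/4$, and that $\theta_t\ge1/4$ or $\beta_0=1$. Then $\beta_t=1-O(2^{-T_k})$. The same holds with the signs of $\sigma$ and $\beta$ reversed.

Put $R_t:=(1-\beta_t)/(1+\beta_t)$. For $t\ge1$ we have $|\beta_t|\le1-\delta_{t-1}$, so $R_t\le2/\delta_t$. With $\tilde R:=R_t(1-\sigma_t)/(1+\sigma_t)$, a calculation gives

$$R_{t+1}=\frac{\delta_t+(2-\delta_t)\tilde R}{2-\delta_t+\delta_t\tilde R}\le\tilde R+\delta_t .$$

Hence $R_{t+1}\le\frac{19}{21}R_t+\delta_t$ whenever $\sigma_t\ge1/20$. If $\theta_t\ge1/4$, this applies during the preceding $\Theta(T_k^2)$ steps, and

$$R_t\le(19/21)^{\Theta(T_k^2)}\,O(e^{2T_k})+O(2^{-T_k})=O(2^{-T_k}).$$

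Otherwise iterate from $R_0=0$. Since $1-\beta_t\le2R_t$, Claim 1 follows.

*The map.* Let $\beta^\pm_t$ be detectors with inputs $(\pm\sin\theta_t-\frac12)/3$ and $\beta_0^\pm=-1$. Put $\chi_t^\pm:=(1+\beta_t^\pm)/2\in[0,1]$. Starting from $x_0=\hat x_0=X^0$, define

$$\hat x_{t+1}:=(1-\chi^+_t)\hat x_t+\chi^+_t\,\Phi(x_t,\beta_t),\qquad x_{t+1}:=(1-\chi^-_t)x_t+\chi^-_t\,\hat x_t .$$

Here $\beta_t$ denotes a vector of $\ell$ detectors, with inputs $x_t/4$ and $\beta_0=0$.

By Claim 1, $\chi^-=O(2^{-T_k})$ throughout the first half of round $k$, and $\chi^+=O(2^{-T_k})$ throughout the second half. Also $\chi^+=1-O(2^{-T_k})$ when $\theta$ first reaches or passes $2\pi k+\pi/2$. The same is true of $\chi^-$ at $2\pi k+3\pi/2$.

**Claim 2.** Suppose $\|x_{t_k}-X^k\|\le1/20$ and $\|\hat x_{t_k}\|\le8$, and put $Y:=\Phi(x_{t_k},\operatorname{sgn}X^k)$. For $t_k\le t\le t_{k+1}$ we have $\|x_t\|\le2$ and $\|\hat x_t\|\le8$, and $x_t$ lies within $O(E_k)$ of the segment $[x_{t_k},Y]$. Moreover, $x_{t_{k+1}}=Y+O(E_k)$.

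As long as $\|x_t\|\le2$, the bound $\|\hat x_t\|\le8$ persists. In the first half of the round, each of the $O(T_k^2)$ steps therefore moves $x$ by $O(2^{-T_k})$. By induction on $t$, we get $x_t=x_{t_k}+O(E_k)$ there. For large $C_0$ this gives $\|x_t-X^k\|\le1/10$. So each coordinate of $x_t$ has the correct sign and modulus at least $1/5$.

From the angle $2\pi k+\pi/2$ to the end of this half, Claim 1 gives $\beta_t=\operatorname{sgn}X^k+O(2^{-T_k})$. Hence $\Phi(x_t,\beta_t)=Y+O(E_k)$. The first of these steps sets $\hat x=Y+O(E_k)$. The later ones preserve this estimate because they are convex combinations.

In the second half, $\hat x$ moves by a total of $O(E_k)$ as long as $\|x_t\|\le2$. Since $\|Y\|\le1+3/20$, we get $\|\hat x_t\|\le2$, and this in turn preserves $\|x_t\|\le2$. Every step moves $x$ along a segment towards a point $Y+O(E_k)$. The step at the angle $2\pi k+3\pi/2$ sets $x=Y+O(E_k)$, and the later steps preserve this. Claim 2 is proved.

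**Claim 3.** The hypotheses of Claim 2 hold for every $k$.

Put $\Delta^k:=x_{t_k}-X^k$, so that $\Delta^0=0$. If the hypotheses hold up to $k$, then Claim 2 gives

$$\Delta_i^{j+1}=\lambda_i(\operatorname{sgn}X^j)\,\Delta^j_i+O(E_j)\qquad(j\le k).$$

For a state coordinate this says $\Delta^{k+1}_i=O(E_k)$. For a stack of height $h(j)\le h_0+j$ after $j$ steps, the multiplier is $3^{h(j)-h(j+1)}$. By (2),

$$3^{h(k+1)}|\Delta^{k+1}_i|\le\sum_{j\le k}O\big(3^{h_0+j}E_j\big)=O\big(3^{h_0}2^{-2\tau_0/3}\big)=O\big(2^{-2C_0/3}\big).$$

For large $C_0$ all these errors are at most $1/20$, which closes the induction.

**Conclusion.** Put $\eta:=1/\tau$ and

$$\xi:=(x,\hat x,\beta,\beta^+,\beta^-,\eta,\delta,\cos\theta,\sin\theta).$$

The clock is updated by $\eta\mapsto\eta/(1+\eta^3)$, by $\delta\mapsto(1-\eta^2)\delta$, and by multiplying $e^{i\theta}$ by $(1+i\eta^2)^2/(1+\eta^4)$. So the update of $\xi$ is a fixed rational map with rational coefficients. Its denominators are at least $1/2$ along the orbit. Take for $Q$ a suitable positive integer multiple of their product.

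The assertions about $\xi_0$ are clear, the bound $\|\xi_t\|\le8$ comes from Claim 2, and (ii) follows from (2) and Claim 3.

For (i), suppose that the states after $k$ and $k+1$ steps are both unmarked. Then $Y_1=-1$. Also $x_{t_k,1}=-1+O(E_k)$, because $\Delta^0=0$ and $E_{k-1}=O(E_k)$. By Claim 2, round $k$ contributes $O(T_k^2E_k^2)=O(E_k)$ to $\sum_tu_t^2$. By (2), these bounds sum to at most $1$ for large $C_0$. ∎

## 5 Main results

### The sweep

Fix a machine, and take $G,Q$ from Proposition 4.1. We use a block $S$ of $d$ cells, a block $W$ supplying all fresh coordinates, and two output coordinates $o_1,o_2$, which are the last two coordinates of $\mathbb R^J$. A sweep begins with the following steps.

**S1** Pool each coordinate of $S$ with a fresh coordinate. This copies the cells into $W$ at half strength. Then pool the two coordinates of each register of $S$, which sets $S$ to $1$.

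**S2** Apply Corollary 3.5 to the copies, with numerators $G_1,\dots,G_d,(1+\xi_1)Q$ and denominator $Q$.

**S3** Pool each coordinate of $S$ with the corresponding coordinate of the first $d$ output cells.

**S4** Let $(j,j')$ be the numerator register of the last output cell. Pool $\{o_1,j\}$ with $\{o_2,j'\}$, and then pool $\{o_1\}$ with $\{o_2\}$.

Suppose that sweep $t$ starts with $S$ representing $\xi_t$, with $W$ equal to $1$, and with $o_1=o_2=z_t$. Then $S$ represents $\xi_{t+1}$ after S3. If the strengths in $S$ were at least $1/8$ and all charge factors are at least $m_0$, we call the sweep *strong*. After a strong sweep the strengths in $S$ are again at least $1/8$.

The last output cell represents $u_t$. So the number $s_t$ held by $(j,j')$ before S4 satisfies

$$|s_t|\le|u_t|,\qquad\text{and}\qquad s_t\ge\tfrac14\ \text{ if the sweep is strong and }u_t\ge1. \tag{3}$$

We compute the effect of S4 when $(j,j')$ has the values $\mu(1\pm s_t)$, for any $\mu>0$. The first pooling turns $o_1,o_2$ into $z_t(z_t+\mu)/(z_t+\mu\pm\mu s_t)$. The second sets both equal to

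$$z_{t+1}=\frac{z_t(z_t+\mu)^2}{(z_t+\mu)^2-\mu^2s_t^2}.$$

Since $|s_t|<1$, it follows that

$$\frac{z_t\,\mu^2s_t^2}{(z_t+\mu)^2}\le z_{t+1}-z_t\le\frac{\mu s_t^2}2 . \tag{4}$$

It remains to realize charging and discharging, and to restore $W$ at the end of the sweep. The two theorems do this in different ways.

### The limit

**Theorem 5.1.** There is a system whose intersection $C$ is a line meeting $U$ and which has the following properties. Let $\bar y$ denote the limit of cyclic forward entropy projections from a rational $y^0\in U$ of length $L$.

(i) Given $y^0$ such that $\bar y_J\le2$ or $\bar y_J\ge3$, deciding which is the case is EXPTIME-complete under polynomial-time many-one reductions.

(ii) There is $\gamma>0$ such that no algorithm computes $\bar y_J$ to within $1/3$ in time $O(2^{\gamma L})$. Time $2^{O(L)}$ suffices.

*Proof.* The upper bounds are Proposition 2.6.

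Choose a language that is decidable in time $2^{O(n)}$, is EXPTIME-hard, and is not decidable in time $O(2^n)$. The disjoint union of a padded EXPTIME-complete language and a language from the time hierarchy theorem will do [17]. Take a machine that decides it in $2^{O(|w|+1)}$ steps and then idles. Mark only the accepting idle state.

Add two coordinates $b_1,b_2$, called the *battery*, and put $K:=2m_0$. To charge a block $A$, project successively onto

$$\{b_2=(2K-1)b_1\}\quad\text{and}\quad\{y(A)+b_1=b_2\}.$$

To discharge $A'$, project onto $\{y(A')=12\}$. End the sweep by projecting onto $\{y_j=1\}$ for each $j\in W$. This defines the system, which does not depend on $w$.

**Claim 1.** $C$ is a line meeting $U$.

The last hyperplanes force $W$ to equal $1$, and S1 then forces $S$ to equal $1$. The battery equations give $b_1=2/(K-1)$ and $b_2=b_1+4$. Finally S4 gives $o_1=o_2$. Conversely, every such point satisfies all the equations.

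**Claim 2.** A charge lowers the battery mass $B:=b_1+b_2$ by less than $4K$. Its factor is at least $m_0$ if $B\ge8K$.

The first projection sets $b_1=B/(2K)$. Since $y(A)=4$, the second multiplies $A\cup\{b_1\}$ by

$$m=\frac{(B+4)/2}{4+B/(2K)}=K\,\frac{B+4}{B+8K}.$$

Thus $0<m<K$, and $m\ge K/2$ if $B\ge8K$. The new battery mass is $B+4-4m$.

Given $w$, define $y^0$ as follows. The cells of $S$ hold $(\xi_{0,i}/2,\,1/2)$. The coordinates in $W$ and both outputs equal $1$. Let $k^*=2^{O(|w|+1)}$ bound the decision time of the machine, and let $T=2^{O(|w|+1)}$ be an integer exceeding $t_{k^*+256}$. If $\nu$ is the number of charges in a sweep, set $b_1=b_2=4K(1+\nu T)$. Then $y^0$ has length $O(|w|+1)$ and is computable in polynomial time.

By Claim 2, the first $T$ sweeps are strong. Later sweeps need not be. However, Corollary 3.5(i) holds for all charge factors, so $S$ represents $\xi_t$ exactly at the start of *every* sweep $t$. Hence (3) and (4), with $\mu=1$, hold for all $t$, and $\bar y_J=\lim z_t$.

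**Claim 3.** If $w$ is rejected, then $\bar y_J\le2$. If $w$ is accepted, then $\bar y_J\ge3$.

In the first case, (3), (4) and Proposition 4.1(i) give $\bar y_J\le1+\frac12\sum_tu_t^2\le\frac32$.

In the second case, at least $256$ strong sweeps have $u_t\ge1$. The sequence $(z_t)$ is nondecreasing and $z_0=1$. So in each of these sweeps, (4) gives $z_{t+1}-z_t\ge1/(64z_t)$, and therefore $z_{t+1}^2\ge z_t^2+1/32$. It follows that $\bar y_J^2\ge9$.

**Conclusion.** Claim 3 proves the hardness in (i). The reduction satisfies $L\le C_1(|w|+1)$ for a constant $C_1$. An algorithm as in (ii) with $\gamma=1/C_1$ would decide our language in time $O(2^{|w|})$, which is impossible. ∎

### Solutions on the boundary

A set belongs to $\Pi^0_2$ if membership can be written as "for all $k$ there is $n$" followed by a decidable condition. The set of programs that enumerate an infinite set is $\Pi_2^0$-complete under many-one reductions [19].

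**Theorem 5.2.** There is a system whose only common point is $c=(0,\dots,0,\frac12,\frac12)$ and for which

$$\{y^0\in U\cap\mathbb Q^J:\ \text{cyclic forward entropy projections from }y^0\text{ converge}\}$$

is $\Pi^0_2$-complete. In particular, neither this set nor its complement is recursively enumerable.

*Proof.* Take a machine that runs the enumeration program $w$, and that visits a marked state once for each new element enumerated.

There is no battery this time. To charge $A$, take a block $F$ of $4m_0$ fresh coordinates and project onto $\{y(A)=m_0\,y(F)\}$. The masses $(4,4m_0)$ become $(4m_0,4)$, so the factor is $m_0$. At the matching discharge, $A'$ has mass $4m_0+8$. Hence $A'\cup F$ has mean $1$, and we discharge by pooling $A'$ with $F$.

After S4, list $W=\{j_1,j_2,\dots\}$ and pool $\{j_1,\dots,j_i\}$ with $\{j_{i+1}\}$ for $i=1,\dots,|W|-1$. This makes all coordinates in $W$ equal. Then pool $S$ with $W$. Finally project onto $\{\sum_jy_j=1\}$.

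**Claim 1.** $C=\{c\}$.

At a common point, the coordinates in $W$ have a common value $\mu$. A charging equation reads $4\mu=4m_0^2\mu$, so $\mu=0$. Then S1 forces $S$ to vanish, and the remaining equations give $o_1=o_2=\frac12$. Conversely, $c$ satisfies every equation.

**Claim 2.** For any $y^0\in U$, the sequence $(y^n)$ converges if and only if $\inf_n\|y^n-c\|=0$. In that case its limit is $c$.

A limit lies in every hyperplane, so it equals $c$. Conversely, suppose that the infimum is zero. Then $\inf_nD(c,y^n)=0$. By Lemma 2.3, $D(c,y^n)\to0$, and (1) gives $y^n\to c$.

By Lemma 2.4, the iterates from a rational starting point are rational and computable. Claim 2 therefore shows that the set in the theorem belongs to $\Pi_2^0$.

Given $w$, fill $S$, $W$ and the outputs as in the proof of Theorem 5.1, and divide the whole vector by $J$. The total mass is then $1$. All hyperplanes but the last pass through the origin, so their projections preserve mass and commute with positive scalings. The last projection therefore does nothing.

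By induction, sweep $t$ starts with $o_1=o_2=z_t$, and with $S\cup W$ equal to $\mu_t$ times a vector in which $S$ represents $\xi_t$ and $W$ equals $1$. Here

$$(J-2)\mu_t+2z_t=1. \tag{5}$$

After division by $\mu_t$, every sweep is strong. Thus (3) holds, and (4) holds with $\mu=\mu_t$. In particular, $(z_t)$ is nondecreasing and $(\mu_t)$ is nonincreasing.

**Claim 3.** $\mu_t\to0$ if and only if the machine is in a marked state infinitely often.

Suppose that it is so only finitely often. Then $\sum_ts_t^2<\infty$, by (3) and Proposition 4.1(i). By (4) and (5), $\mu_{t+1}\ge\mu_t(1-s_t^2/2)$. Hence $\inf_t\mu_t>0$.

Otherwise $s_t\ge1/4$ infinitely often. Since $z_t+\mu_t\le1$, inequality (4) gives $z_{t+1}-z_t\ge z_0\mu_t^2s_t^2$. The sequence $(z_t)$ is bounded, so $\mu_t\to0$.

**Conclusion.** By (5) and Claim 2, the iterates converge exactly when $\mu_t\to0$. By Claim 3, this happens exactly when $w$ enumerates an infinite set. ∎

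**Remark 5.3.**

(i) The classical methods have explicit limits on both systems. On the first, cyclic orthogonal projections converge to the point of $C$ whose last coordinate is $(y^0_{J-1}+y^0_J)/2$. Cyclic backward entropy projections give $(y^0_{J-1}y^0_J)^{1/2}$ instead. On the second system, both methods converge to $c$ from every point of $U$.

(ii) In the proof of Theorem 5.1, replace $256$ by $32\cdot4^{|w|}$. Then accepted inputs give $\bar y_J\ge2^{|w|}$, rejected inputs still give $\bar y_J\le2$, and $L=O(|w|+1)$ as before. So for some $\gamma'>0$, approximating $\bar y_J$ even within a factor $2^{\gamma'L}$ is EXPTIME-hard.

(iii) Theorem 5.2 leaves room for sufficient conditions of the kind requested in [5, Remark 4.2(ii)]. It shows that any such condition admitting finite, mechanically checkable certificates must miss some convergent instances.

(iv) Cyclic control is a special case of the random control in [5], so the lower bounds apply to the method considered there. The constructions use exact arithmetic, a prescribed order of the hyperplanes, and a large fixed dimension. We make no claim about independently sampled constraints or about small $J$.

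## References

[1] N. Balaji, S. Kiefer, P. Novotný, G.A. Pérez, and M. Shirmohammadi. On the complexity of value iteration. In *Proceedings of ICALP*, 2019.

[2] H.H. Bauschke and J.M. Borwein. Legendre functions and the method of random Bregman projections. *Journal of Convex Analysis* 4:27–67, 1997.

[3] H.H. Bauschke and P.L. Combettes. Iterating Bregman retractions. *SIAM Journal on Optimization* 13:1159–1173, 2003.

[4] H.H. Bauschke, P.L. Combettes, and D. Noll. Joint minimization with alternating Bregman proximity operators. *Pacific Journal of Optimization* 2:401–424, 2006.

[5] H.H. Bauschke and D. Noll. The method of forward projections. *Journal of Nonlinear and Convex Analysis* 3:191–205, 2002. Numbering follows the version of November 14, 2001.

[6] M.S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science* 138:67–100, 1995.

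[7] L.M. Bregman. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *U.S.S.R. Computational Mathematics and Mathematical Physics* 7(3):200–217, 1967.

[8] R. Cardona, E. Miranda, and D. Peralta-Salas. Turing universality of the incompressible Euler equations and a conjecture of Moore. *International Mathematics Research Notices*, 2022.

[9] V. Chatziafratis, T. Roughgarden, and J.R. Wang. On the computational power of online gradient descent. In *Proceedings of COLT*, 2019.

[10] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* 3:146–158, 1975.

[11] J. Fearnley and R. Savani. The complexity of the simplex method. In *Proceedings of STOC*, 2015.

[12] D.S. Graça, M.L. Campagnolo, and J. Buescu. Computability with polynomial differential equations. *Advances in Applied Mathematics* 40:330–349, 2008.

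[13] I. Halperin. The product of projection operators. *Acta Scientiarum Mathematicarum (Szeged)* 23:96–99, 1962.

[14] A.J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49:263–265, 1952.

[15] V. Kostic and S. Salzo. The method of Bregman projections in deterministic and stochastic convex feasibility problems. arXiv:2101.01704, 2021.

[16] D. Noll. Alternating Bregman projections and convergence of the EM algorithm. Preprint, Université de Toulouse.

[17] C.H. Papadimitriou. *Computational Complexity.* Addison-Wesley, 1994.

[18] H.T. Siegelmann and E.D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences* 50:132–150, 1995.

[19] R.I. Soare. *Recursively Enumerable Sets and Degrees.* Springer-Verlag, 1987.
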